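# Repeated Multimarket Contact with Correlated Private Monitoring: Perfect-Monitoring Payoffs at a Fixed Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ players who repeatedly play the same finite game in $M$ markets. In each market, each player sees only a noisy private signal, which may be correlated with the others' signals. There is a public randomization device but no communication. We assume full support and two identification conditions, which hold generically when there are enough signals.

Take a full-dimensional payoff set that is self-generating under perfect monitoring at some discount factor. Suppose that continuation payoffs in the set can make every mixed action a best reply and, if $n=2$, can punish both players at once. We prove that, at any higher discount factor and for large $M$, every payoff in the set is approximated by the per-market continuation payoff of a sequential equilibrium after one opening period. Under an additional indifference condition, the opening period is unnecessary.

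Two consequences need no opening period. In the prisoners' dilemma, almost full collusion is sustainable at every discount factor above the perfect-monitoring threshold. In general games, a minmax folk theorem holds with a required discount factor that does not depend on the monitoring structure. In both cases the required number of markets does depend on it.

## 1 Introduction

Can firms that cannot see each other's actions make up for it by meeting in many markets?

Under perfect monitoring, identical markets add nothing to the best symmetric collusion (Bernheim and Whinston 1990). Under imperfect *public* monitoring they add a great deal. With many markets, efficiency is approximately sustainable under almost the same condition on patience as with perfect monitoring (Matsushima 2001).

Iwasaki, Sekiguchi, Yamamoto, and Yokoo (2020) raised the question for *private* monitoring, where each firm sees only something like its own sales. For two players and the prisoners' dilemma (PD), they constructed a belief-free equilibrium that improves on the single-market benchmark of Ely and Välimäki (2002). They left open what more general equilibria achieve, noting that the usual recursive methods are unavailable.

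The law of large numbers does not settle the matter. A defection in a few markets is lost in the noise, and small defections must be deterred exactly. A firm that sees bad news must also want to act on it, although it may attribute the news to chance. When signals are correlated, surprising news further changes its belief about what its rivals have seen.

This paper shows that the perfect-monitoring recursion nevertheless applies when there are many markets. The result covers finite games with any number of players, and the discount factor stays fixed. We need public randomization and a regularity condition on signals. The perfect-monitoring payoff set must be full-dimensional and *rich*, and with two players it must allow joint punishment. Its payoffs are then approximated, at every higher discount factor, after one period of static equilibrium play. When the first period can be made *totally indifferent*, they are approximated from the start.

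The equilibrium rests on three devices. Random audits of a fixed number of markets deter small deviations. A scoring rule makes the auditors report truthfully whatever they believe about their rivals' strategies. Finally, rare instructions, sent through a few markets and sometimes misheard, give every large deviation an explanation that is much more likely than noise. All messages are conveyed by ordinary actions in the markets.

## 2 Model

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$, with $|A_i|\ge 2$, and a finite signal set $\Omega_i$. In a market where $a\in A$ is played, the signal profile $\omega$ has probability $p(\omega\mid a)$, with marginals $p_i$, and player $i$'s expected payoff is $g_i(a)$. She observes only $x_i=(a_i,\omega_i)\in X_i=A_i\times\Omega_i$.

The game is played in $M$ markets in each period $t=0,1,\dots$. Given the actions, signals are independent across markets and periods. Each period begins with a public random draw that is independent of play. Players discount by $\delta$, and payoffs are normalized by $(1-\delta)/M$. The solution concept is sequential equilibrium.

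### 2.1 Regular Monitoring

**Definition 1 (Regularity).** Monitoring is *regular* if the following hold.

- **(M1)** $q=\min_{a,\omega}p(\omega\mid a)>0$.
- **(M2)** For all $j\ne k$ there is $e_{jk}:X_j\to\mathbb R^{A_k}$ whose mean under every profile $a$ is the unit vector of $a_k$.
- **(M3)** Suppose $p(\omega_j',\omega_{-j}\mid a_j',a_{-j})=f(a_{-j})\,p(\omega_j,\omega_{-j}\mid a_j,a_{-j})$ for all $a_{-j},\omega_{-j}$ and some function $f$. Then $a_j'=a_j$. If $f$ is constant, then also $\omega_j'=\omega_j$.

Condition (M2) lets each player estimate the others' actions without bias. Condition (M3) says that a player's action matters for the others' signals, and that no signal duplicates another.

Regularity is generic when $|\Omega_j|\ge|A_{-j}|$ for all $j$. In the model of Iwasaki et al., it holds under conditional independence and for generic correlation of either sign. It places no lower bound on the accuracy of signals.

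### 2.2 The Perfect-Monitoring Benchmark

A *plan* $\alpha$ divides the markets into finitely many blocks, with given shares, and assigns a mixed action profile to each block. Its payoff $g(\alpha)$ is the share-weighted average. A deviation $\theta_i$ assigns a mixed action of player $i$ to each block.

For a compact convex set $W\subset\mathbb R^n$, let $\underline w_i$ and $\overline w_i$ be the minimum and maximum of coordinate $i$ on $W$.

**Definition 2 (Self-Generation and Richness).** A pair $(\alpha,v)$ with $v\in W$ is *admissible* at $\delta$ if $v\in(1-\delta)g(\alpha)+\delta W$ and
$$v_i\ge(1-\delta)g_i(\theta_i,\alpha_{-i})+\delta\underline w_i\quad\text{for all } i,\theta_i. \tag{1}$$
It *compensates* $\theta_i$ if
$$v_i\le(1-\delta)g_i(\theta_i,\alpha_{-i})+\delta\overline w_i. \tag{2}$$
It is *totally indifferent* if it compensates every deviation of every player.

The set $W$ is *self-generating* if every $v\in W$ belongs to an admissible pair. It is *rich* if every mixed action of every player is compensated by some admissible pair with a one-block plan.

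Self-generation is the notion of Abreu, Pearce, and Stacchetti (1990), with incentive constraints pooled across markets. The subgame-perfect payoff set of one market, under perfect monitoring and public randomization, is self-generating. To see this, read the public lottery as a division of the markets.

Together, (1) and (2) say that some continuation payoff in $W$ makes $\theta_i$ a best reply. Every weakly profitable deviation is compensated. Hence $W$ is rich whenever it supports a profile at which no deviation is statically costly, such as mutual cooperation in the PD.

## 3 The Audit Equilibrium

**Theorem 1.** *Let $W$ be compact and convex with nonempty interior, and let it be self-generating and rich at $\delta_0\in(0,1)$. If $n=2$, assume also that $(\underline w_1,\underline w_2)\in W$. Fix $\delta>\delta_0$, a regular monitoring structure, $v\in W$, and $\varepsilon>0$. Then the following hold for all sufficiently large $M$.*

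*(i) Given a Nash equilibrium $\alpha^*$ of the stage game, there is a sequential equilibrium whose expected per-market payoff in period 0 is within $\varepsilon$ of $g(\alpha^*)$, and whose expected continuation payoff from period 1 is within $\varepsilon$ of $v$.*

*(ii) If $v$ belongs to a totally indifferent pair at $\delta_0$, there is a sequential equilibrium whose payoff is within $\varepsilon$ of $v$.*

**Corollary 1 (Prisoners' Dilemma).** *Let $g(C,C)=(1,1)$, $g(D,D)=(0,0)$, $g(D,C)=(1+x,-y)$, and $g(C,D)=(-y,1+x)$, with $x,y>0$ and $x-y<1$. Under regular monitoring, if $\delta>x/(1+x)$, there are sequential equilibria whose payoffs tend to $(1,1)$ as $M\to\infty$. If $\delta<x/(1+x)$, there are none.*

**Corollary 2 (Folk Theorem).** *Let $v$ be in the interior of the set of feasible payoffs that exceed the mixed minmax payoffs. There is $\underline\delta<1$, depending only on $g$ and $v$, with the following property. For every $\delta>\underline\delta$ and every regular monitoring structure, there are sequential equilibria whose payoffs tend to $v$ as $M\to\infty$.*

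We first outline the proof of the theorem. Section 3.1 builds a finite perfect-monitoring automaton. Sections 3.2 and 3.3 embed it in the markets, using a finite set of *labels* that describe action frequencies. Section 3.4 defines a convex class of strategies that prescribes behavior only at histories where a player is confident enough. Section 3.5 shows that best replies stay in this class, so a fixed point is an exact equilibrium. Lemmas 1–4 and the corollaries are proved in the Appendix.

We choose constants in the order
$$\kappa,\quad \mu,\quad \gamma,\quad (r_0,\mu'),\quad \eta,\quad N,\quad \rho,\quad M.$$
Each is small given the earlier ones, except that $N$ and $M$ are large. The symbol $o(1)$ refers to $M\to\infty$, uniformly over histories and strategies. Constants $c$ and $C$ never depend on $\rho$ or $M$. The norm $|\cdot|$ is Euclidean.

### 3.1 Continuation Payoffs

**Lemma 1.** *After replacing $W$ and $v$ by an arbitrarily close convex set and a point of it, there exist an integer $B_0$, a finite set $S$ of states, interior profiles $c(s)\in\Theta=\prod_i\Delta(A_i)^{B_0}$, and a continuous map $F:\Theta\to\operatorname{int}W$ with the following properties. Regard $\Theta$ as the set of plans with $B_0$ equal blocks, and put $U=(1-\delta)g+\delta F$ and $v^s=U(c(s))$.*

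*(a) Each $c(s)$ is a Nash equilibrium of $U$. For each $i$, the points $c_i(s)$ are distinct. The convex hull of the $v^s$ contains $W$.*

*(b) Every $\theta_i\in\Delta(A_i)^{B_0}$ is a best reply in $U$ to some $c_{-i}(s)$.*

*(c) In case (ii) of the theorem, there are an interior $c^0\in\Theta$ and a continuous $F^0:\Theta\to\operatorname{int}W$ such that $U^0=(1-\delta)g+\delta F^0$ satisfies $U^0_i(\theta_i,c^0_{-i})=v_i$ for all $i,\theta_i$.*

Choose $\kappa$ so that $W$ contains the sup-norm $3\kappa/\delta$-neighborhoods of the ranges of $F$ and $F^0$.

### 3.2 Blocks and Samples

Divide the markets into the following blocks.

- There are $B_0$ *main* blocks of equal size, which hold most of the markets.
- There are a *tag* block and a *sign* block, each with share $\mu$. These two and the main blocks are the $B=B_0+2$ *coarse* blocks.
- There are $D$ *code* blocks, each with share $\mu'/D$, where $\mu'\le\gamma^2$. The number $D$ is fixed in Section 3.3.
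- There are $K=\lceil1/\rho\rceil$ pairs of *faint* blocks, each with $\lfloor\sqrt M\rfloor$ markets.

Coarse and code blocks are called *large*, and $\mu_b$ denotes the share of large block $b$. Rounding the block sizes affects only $o(1)$ terms.

After each period, the public device draws an *audit* $z$. It consists of all coarse blocks, a uniformly random ordered pair of distinct code blocks, and a uniformly random faint pair. The device samples $N$ markets without replacement from each of these $B+4$ blocks.

We solve a *reduced game*. In it, player $i$ chooses only her action frequencies $\theta_i^b$ in each block. Chance exchanges her two frequency vectors in each faint pair with probability $1/2$, and places her actions uniformly within each block. These moves are independent across players, pairs, and blocks. She learns her own exchanges, her *table* $d_i^b$ (the empirical distribution of $x_i$ in block $b$), and her values of $x_i$ in the sampled markets.

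An equilibrium of the reduced game yields one of the original game. Let the players perform these randomizations themselves. After each period, let the device also rename the two blocks of each faint pair at random. If the opponents use only their reduced histories, then by symmetry a player's placement and exchanges do not affect the joint law of reduced histories. Her additional observations are independent of the opponents' reduced histories given her own. She therefore faces the reduced decision problem, and is exactly indifferent over her randomizations.

Consider one block with $L$ markets and frequency profile $\theta$. Put $P_\theta(a,\omega)=p(\omega\mid a)\prod_k\theta_k(a_k)$. For a table $d$ of player $j$ with action marginal $\theta_j$, define its *cost*
$$I_j(d,\theta_{-j})=\min\{\mathrm{KL}(Q\|P_\theta): Q_{X_j}=d,\ Q_{A_k}=\theta_k\text{ for }k\ne j\}.$$

**Lemma 2.** *The following hold, with constants $\lambda<1$ and $C$ that depend only on $p$. Here $o(1)$ refers to $L\to\infty$.*

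*(a) $I_j$ is bounded and continuous. Given $\theta$, a possible table $d$ has probability $\exp(-L(I_j(d,\theta_{-j})+o(1)))$.*

*(b) For each $\zeta>0$, given $\theta$ and $j$'s table $d$, with probability $1-o(1)$ every $k\neq j$ has $I_k(d_k,\theta_{-k})\le\lambda I_j(d,\theta_{-j})+\zeta$.*

*(c) For all $d,\theta_{-j},\theta'_{-j}$, we have $|\theta_{-j}-\theta'_{-j}|^2\le C[I_j(d,\theta_{-j})+I_j(d,\theta'_{-j})]$. If $d$ is the $X_j$-marginal of $P_\theta$, then $I_j(d,\theta'_{-j})\le C|\theta_{-j}-\theta'_{-j}|^2$.*

Part (b) says that a surprised player expects the others to be less surprised. It is what keeps correlation under control.

A sample in $X_j^N$ is *complete* if it contains every signal of $j$ paired with one and the same action of his.

**Lemma 3.** *For large $N$, there is a partition of each $X_j^N$ into classes, in which complete samples are singletons. There are also bounded scores, which are functions of the profile of classes, with the following property.*

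*Condition on a block's frequencies and on $j$'s table and sample. If the others submit their true classes, then $j$'s true class maximizes his expected score. If the others' frequencies are bounded below by a positive constant, then for large $L$ every configuration of their sampled actions has probability bounded away from zero, and every false class loses an amount bounded away from zero.*

A *report* is a list of $B+4$ classes, one for each audited block. Let $\mathrm{Sc}_j$ be the sum of $j$'s scores. For each $k$, fix a report $r_k^*$ that consists of complete samples.

**Lemma 4.** *Let $\varphi$ be a smooth function of all players' frequencies in $B+4$ blocks, with $|\varphi|<\kappa$. Let $Y$ be a nonempty finite set of interior frequency profiles, and let $\eta>0$. For all large $N$ there is a function $\tau$ of $j$'s report, with $|\tau|\le\kappa$, such that*
$$|\mathbb E_\theta\tau-\varphi(\theta)|\le\eta\operatorname{dist}(\theta,Y)^2\quad\text{for all }\theta .$$
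*Here $\mathbb E_\theta$ refers to independent draws from $P_{\theta^b}$ in each block $b$.*

The actual law of the samples differs from that of independent draws by $o(1)$.

### 3.3 Labels, Orders, and Payments

Fix distinct interior points $\beta_i^0,\dots,\beta_i^n\in\Delta(A_i)$. For $k\in\{0,\dots,n\}$, let $c_i(s,k)=(c_i(s),\beta_i^k)$, a specification for the main and tag blocks.

By Tietze's theorem there is a continuous function $H_i$ of main and tag frequencies, with $|H_i|\le\kappa$, such that
$$H_i(\theta_i,c_{-i}(s,k))=\begin{cases}-\kappa\min\{1,|\theta_i-c_i(s,k)|\},&k\ne i,\\0,&k=i.\end{cases}$$
Player $i$'s auditor is player $i+1$ (mod $n$). Let $\Lambda_i$ be a continuous function of the auditor's sign block, with $|\Lambda_i|\le\kappa$, that equals $-\kappa$ at $\beta^0_{i+1}$ and $\kappa$ at $\beta^1_{i+1}$.

Let $\Gamma_i$ be a finite $\gamma$-net of $\Delta(A_i)$. It consists of interior points and includes every $\beta_i^k$ and every component of $c_i(s)$ and $c_i^0$.

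**Labels.** A label of player $i$ specifies a point of $\Gamma_i$ for every large block. A code block is *off* at $\beta_i^0$ and *on* at $\beta_i^1$. There are three kinds of label.

- A *filler* label has any coarse part and all code blocks off.
- A *working* label $(s,r,\pm)$, for a state $s$ and a report $r$, has main and tag part $c_i(s,0)$. Its sign block is $\beta_i^1$ for $+$ and $\beta_i^0$ for $-$.
- A *standby* label $(\xi,r)$ names a report $r$ and an *order* $\xi=(k,\ell)$, where $\ell$ is a filler or working label of player $k$. Lemma 1(b) gives a state $s(\xi)$ in which the main part of $\ell$ is a best reply. The standby label has main and tag part $c_i(s(\xi),k)$ and sign block $\beta_i^0$. For $i=k$, the label $(\xi,r_k^*)$ is omitted.

Each working or standby label of a player is assigned its own code block, and that block alone is on. Choose $D$ large enough for this assignment.

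Order $\xi=(k,\ell)$ *prescribes* that each player use the label $(\xi,r)$, where $r$ is her true report. The one exception is that $k$ uses $\ell$ when her true report is $r_k^*$. Every label of every player is thus prescribed by some order and report.

In a faint pair, *ideal play* is $(\beta_1^0,\beta_1^1)$ or $(\beta_1^1,\beta_1^0)$ for player 1, and $(\beta_i^0,\beta_i^0)$ for every other player. Player 1's orientations after the exchanges form a uniform string in $\{\pm\}^K$. Assign a distinct string to each order. The fraction of assigned strings is $\pi=C2^{-K}$, which is smaller than every power of $\rho$ as $\rho\to0$.

**Valid actions.** Let $Y_i^z$ consist of the restrictions of $i$'s labels to audit $z$, combined with ideal faint play. Put $Y^z=\prod_iY_i^z$ and
$$\operatorname{Err}(\theta_i)=\mathbb E_z\operatorname{dist}(\theta_i^z,Y_i^z)^2 .$$
An action is *valid* if $\operatorname{Err}(\theta_i)\le\rho^2$.

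A specification of the large blocks is a label exactly when it agrees with some label in every audit. Indeed, the audits rule out two code blocks being on, and a code block being on with the wrong coarse part.

Hence there is $d_1>0$, independent of $\rho$, such that $\operatorname{Err}(\theta_i)\le d_1$ places the large blocks within $C\sqrt{\operatorname{Err}(\theta_i)}$ of a unique label $\ell(\theta_i)$. We may shrink $d_1$ below. If $\operatorname{Err}(\theta_i)>d_1$, let $\ell(\theta_i)$ be a filler label with nearest coarse part. To *play a label* means to choose a valid action with that label. In a valid action, every faint pair is within $\sqrt{2\rho}$ of ideal play.

**Payments.** Take $r_0\le\gamma$ small relative to the spacing of the nets. Choose smooth functions as follows.

- The function $\chi_i$ of main frequencies satisfies $|\chi_i|\le C\gamma$. It equals $g_i(\theta)-g_i(\alpha)$ whenever every player's main part is within $r_0$ of the net profile $\alpha$.
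- The function $\psi_i^0$ of $i$'s coarse frequencies takes values in $[0,1]$. It vanishes on $\Gamma_i^B$ and equals 1 at distance at least $r_0$ from it.
- For each nonempty $Y_i\subset\Gamma_i^{B+4}$, the function $\psi(\cdot,Y_i)$ takes values in $[0,1]$, vanishes on $Y_i$, and satisfies $(\delta\kappa/4)\psi\ge2c_3\operatorname{dist}(\cdot,Y_i)^2$. One constant $c_3\in(0,1)$ serves all these finitely many sets.

Let $G_i^z(\theta)=\sum_{b\text{ coarse}}\mu_bg_i(\theta^b)+\mu'g_i(\theta^{b(z)})$, where $b(z)$ is the first audited code block. Then $\mathbb E_zG_i^z$ is the actual stage payoff $G_i$, up to $o(1)$. Define
$$\varphi_i^z=\frac{1-\delta}{\delta}\big[g_i(\theta^{\rm main})-G_i^z(\theta)-\chi_i\big]-\frac\kappa4\psi_i^0-\frac\kappa4\psi(\theta_i^z,Y_i^z). \tag{3}$$
For small $\mu$ and $\gamma$, we have $|\varphi_i^z|<\kappa$.

Choose $\eta$ so that $\eta'=n\eta/(1-\delta)\le c_3/4$. Lemma 4 gives payments $\tau_i^z$ based on the report of $i$'s auditor. The pairs $(\varphi_i^z,Y^z)$ range over a finite family that does not depend on $N$ or $D$, so $N$ can be chosen before $D$.

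Together with the audit, the device draws a uniform threshold in $[-\kappa,\kappa]$. The *correct sign* for the auditor's report $r$ is $+$ exactly when $\tau_i^z(r)$ exceeds the threshold. With the correct sign, the mean of $\Lambda_i$ is $\tau_i^z(r)$. The *obedient label for $s$* is the working label with state $s$, the true report, and the correct sign.

**Transitions.** A label profile is *consistent* in two cases:

1. All labels are working labels with the same state and correct signs.
2. For some order $\xi=(k,\ell)$, all labels are standby labels for $\xi$, except that $k$ may use $\ell$.

A consistent profile carries a report from each player. In the second case, $\ell$ is read as $r_k^*$. For a label profile $\alpha$, put
$$u_i(\alpha)=U_i+H_i+\Lambda_i+\mathbf 1\{\alpha\text{ consistent}\}\,(\rho+\rho^{3/2}\mathrm{Sc}_i).$$

Let $R_i(\theta)$ be $i$'s expected score under truthful reporting after frequencies $\theta$, computed with independent draws. For a label profile, evaluate it at ideal faint play. Define $T(\alpha)$ by
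$$(1-\delta)g_i(\alpha^{\rm main})+\delta\big[T_i(\alpha)+\rho+\rho^{3/2}R_i(\alpha)\big]=u_i(\alpha). \tag{4}$$
Then $T=F+(H+\Lambda)/\delta+O(\rho)$, which lies in $W$.

Write each $w\in W$ as a convex combination of the $v^s$, with weights continuous in $w$. At the start of the next period, the device draws one uniform variable. Applying the inverse distribution function of these weights at $T(\alpha)$, for every $\alpha$, gives a public random map $\Sigma$ from label profiles to states. It has two properties:

- $\mathbb E\,v^{\Sigma(\alpha)}=T(\alpha)$.
- If the oscillation of $T$ on a set of profiles is small, then $\Sigma$ is constant on that set with probability close to 1, however large the set is.

Only the map and the signs matter, so the device effectively has finitely many outcomes.

**Lemma 5.** *Consider any history of player $i$, and suppose her opponents' last actions were valid. If the opponents are obedient for $s$, every label other than her obedient one loses at least $c\rho^{3/2}$ in expected $u_i$. If they follow an order, the same holds for every label other than her prescribed one. Both statements remain true if she is told all past frequencies.*

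*Proof.* Against obedient opponents, a label with main and tag part other than $c_i(s,0)$ loses a constant in $U_i+H_i$. Among the remaining labels, only working labels with state $s$ and correct sign earn the bonus $\rho$. Lemma 3 ranks those. The term $\Lambda_i$ does not depend on her own label.

Now let the opponents follow $\xi=(k,\ell)$. If $i=k$, her standby labels for $\xi$ and the label $\ell$ all maximize $U_k+H_k$. They are the only labels that earn the bonus, and Lemma 3 ranks them.

If $i\ne k$, player $k$ uses $\ell$ with conditional probability at most $(1-q)^N$. For large $N$, changing the main or tag part therefore still loses a constant. Among the remaining labels, only standby labels for $\xi$ earn the bonus, and Lemma 3 applies again. ∎

### 3.4 Beliefs

The definitions below concern a player $j$ whose last action was valid, and refer to his data from the last period.

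**Being sure of a state.** Put $\|\alpha\|^2=\sum_{b\text{ large}}\mu_b|\alpha^b|^2$ and $\mathcal I_j(\alpha)=\sum_{b\text{ large}}\mu_bI_j(d_j^b,\alpha^b_{-j})$. Let $\operatorname{rad}(\alpha)$ be the distance from $\alpha$ to the nearest label profile with a different value of $\Sigma$, capped at 1. It is bounded below independently of $\rho$.

Player $j$ is *sure of $s$* if some label profile $\alpha$, containing his own label, satisfies
$$\Sigma(\alpha)=s,\qquad \mathcal I_j(\alpha)\le c_1\operatorname{rad}(\alpha)^2. \tag{5}$$
Choose $c_1>0$ so that $\nu=\sqrt{3Cc_1}<1$ and $(1-\nu)^2>\lambda$, with $C$ and $\lambda$ from Lemma 2. Applying Lemma 2(c) to two profiles that satisfy (5) shows that their distance is less than the larger radius. So he is sure of at most one state.

**Hearing a string.** The cost of an orientation in a faint pair is the sum of $j$'s two costs when the others play ideally with that orientation. Player 1 considers only her true orientation. By Lemma 2(c), choose $c_2>0$ so that a player $j\neq1$ cannot assign cost at most $2c_2$ to both orientations.

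Let $\lambda_1=(1+\lambda)/2$. The *level* of $j$ is the least integer $l\ge0$ such that every pair has an orientation of cost at most $c_2\lambda_1^{-l}$. Costs are bounded, so levels are bounded by some $l^*$ independent of $\rho$. At level 0 these orientations form a unique string, which he *hears*.

Put $\pi_l=\pi(2n/\rho^2)^l$. Then $\pi_{l^*}/\rho^2\to0$ as $\rho\to0$.

**Definition 3 (Audit Strategies).** The class $\mathcal S$ consists of behavior strategy profiles, defined at histories where the player's own past actions were valid, that satisfy the following for $t\ge1$.

- **(S1)** Only valid actions are played.
- **(S2)** A player who hears the string of an order plays the label it prescribes.
- **(S3)** A player who is sure of $s$ and hears an unassigned string is obedient for $s$.
- **(S4)** Suppose a player is sure of $s$ and has level $l\ge1$. Consider the $2^K$ histories obtained by exchanging blocks within the last period's faint pairs. His average probability, over these histories, of not being obedient for $s$ is at most $\pi_l$.

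Period 0 is specified separately for the two parts of the theorem.

*Opening (i).* In period 0, every block has only $\lfloor\sqrt M\rfloor$ markets, and each player has a single permitted filler label. Define $Y^z$ and validity accordingly, and keep only the last term of (3). Players choose valid actions in the blocks. Elsewhere they play $\alpha^*$ and ignore the signals. The map $\Sigma$ is constant, with $\mathbb Ev^\Sigma=v$, and every player counts as sure of its value.

*Opening (ii).* With probability $1-\rho$, each player plays a fixed filler label with main part $c_i^0$. Otherwise she plays a uniformly random label. In (4), use $u_i^0(\alpha)=U_i^0(\alpha^{\rm main})+b_i(\alpha_i)$. The numbers $b_i(\ell)\in[-\sqrt\rho,\sqrt\rho]$ will be determined by the fixed point.

The class $\mathcal S$ is convex, and it is compact in the product topology. It is nonempty, since a player may be obedient whenever he is sure and hears no order. By (S3), the bound in (S4) also holds for $l=0$.

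**Lemma 6.** *Under any profile in $\mathcal S$, the following hold with conditional probability $1-o(1)$, given $j$'s history.*

*(a) If $j$ hears a string, all others hear the same string. If he has level $l\ge1$, all others have level at most $l-1$.*

*(b) If $j$ is sure of $s$, all others are sure of $s$.*

*Proof.* By uniform continuity, replacing valid frequencies by labels and ideal play changes each cost by an amount that vanishes with $\rho$. Write $\zeta$ for any such amount.

(a) Condition on the frequencies chosen before the exchanges. The faint pairs are then independent, and the prior on exchanges is uniform. By Lemma 2(a), in each pair the true orientation has cost within $\zeta$ of $j$'s minimum cost, with probability $1-o(1)$. At level 0 it is therefore the orientation he hears. By Lemma 2(b), the others' costs for that orientation are at most $\lambda$ times his minimum, plus $\zeta$. For small $\rho$, both claims follow.

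(b) After opening (i), the claim for period 1 is trivial. Otherwise, we first show that, *before* any period, $j$ assigns probability at least $e^{-C_\rho\sqrt M}$ to every label profile of his opponents. Here $C_\rho$ does not depend on $M$ or on his history.

In period 0 this follows from opening (ii). In a later period, choose for each opponent an order and a report that prescribe the desired label, and condition on the previous frequencies.

- If $j\ne1$, every orientation string has posterior probability at least $2^{-K}q^{2K\sqrt M}$.
- Every configuration of the opponents' sampled actions has probability bounded below, by Lemma 3.
- Given all actions and $j$'s signals, every configuration of the opponents' signals in the faint blocks and samples has probability at least $q^{2K\sqrt M+(B+4)N}$.

Choose these so that each opponent has the desired report and hears the desired string. Condition (S2) gives the bound.

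Now let $\alpha$ satisfy (5), and let $\alpha'$ be the true label profile. The prior bound and the likelihood of the faint data contribute factors $e^{O(\sqrt M)}$. Given $j$'s tables, his own samples carry no further information about frequencies. Bayes' rule and Lemma 2(a) therefore give, with probability $1-o(1)$,
$$\mathcal I_j(\alpha')\le c_1\operatorname{rad}(\alpha)^2+\zeta .$$
By Lemma 2(c), $\|\alpha'-\alpha\|\le\nu\operatorname{rad}(\alpha)$. Hence $\Sigma(\alpha')=s$ and $\operatorname{rad}(\alpha')\ge(1-\nu)\operatorname{rad}(\alpha)$. By Lemma 2(b), with probability $1-o(1)$ every opponent $k$ has
$$\mathcal I_k(\alpha')\le\lambda c_1\operatorname{rad}(\alpha)^2+\zeta\le c_1\operatorname{rad}(\alpha')^2 .$$
So $k$ is sure of $s$. ∎

### 3.5 Incentives

Fix opponents' strategies in $\mathcal S$. At a history $h$ of player $i$, let $J(h,\theta_i)$ be her payoff from choosing $\theta_i$ and playing optimally afterwards. She may use invalid actions, and $h$ may follow invalid actions of her own. Put $\bar u(h,\ell)=\mathbb E[u_i(\ell,\alpha_{-i})\mid h]$.

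**Lemma 7.** *For $t\ge1$ and every action $\theta_i$,*
$$J(h,\theta_i)\le\bar u(h,\ell(\theta_i))-c_3\operatorname{Err}(\theta_i)+\eta'\rho^2. \tag{6}$$
*For every label $\ell$, some valid action with that label has*
$$J(h,\theta_i)\ge\bar u(h,\ell)-\eta'\rho^2. \tag{7}$$

*Proof.* Let $V(h)=\max_{\theta_i}J(h,\theta_i)$ and $\hat V(h)=\max_\ell\bar u(h,\ell)$, and let $h'$ be the next history. We first prove (6) and (7) with $J$ replaced by
$$\hat J=\mathbb E[(1-\delta)G_i+\delta\hat V(h')]$$
and with $\eta'$ replaced by $n\eta$.

Condition on the opponents' histories and current valid actions. Let $\alpha$ be the label profile, with $\alpha_i=\ell(\theta_i)$. Let $f$ be the probability that some opponent will not be sure of $\Sigma(\alpha)$.

The law of the period's outcome is invariant under exchanges. By (S3) and (S4), all opponents will therefore be obedient for $\Sigma(\alpha)$ except with probability $f+n\pi_{l^*}$. Telling $i$ the information on which we condition can only help her. Lemma 5 then gives
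$$\mathbb E\hat V(h')\le T_i(\alpha)+\mathbb E\tau_i^z+\rho+\rho^{3/2}R_i(\theta)+C(f+\pi_{l^*})+o(1). \tag{8}$$
This $C$ bounds the range of $u_i$, and can be taken independent of $\gamma$.

By Lemma 4, $\mathbb E\tau_i^z$ differs from $\mathbb E\varphi_i^z$ by at most $\eta[\operatorname{Err}(\theta_i)+(n-1)\rho^2]+o(1)$. Substituting (3) and (4), we obtain
$$\begin{aligned}\hat J\le{}&u_i(\alpha)-\tfrac32c_3\operatorname{Err}(\theta_i)+(n-1)\eta\rho^2+C\pi_{l^*}+o(1)\\&+(1-\delta)\big[g_i(\theta^{\rm main})-\chi_i-g_i(\alpha^{\rm main})\big]-\tfrac{\delta\kappa}4\psi_i^0\\&+Cf+\rho^{3/2}|R_i(\theta)-R_i(\alpha)| .\end{aligned} \tag{9}$$

By the law of large numbers and Lemma 2(c), with probability $1-o(1)$ every opponent $j$ has
$$\mathcal I_j(\alpha)\le C\|\theta-\alpha\|^2+o(1). \tag{10}$$
We distinguish three cases.

*Case 1: $\operatorname{Err}(\theta_i)\le d_1$.* For small $d_1$, (10) implies (5) for every map $\Sigma$, so $f=o(1)$. The bracket in (9) vanishes. The score's expectation is Lipschitz in the audited frequencies. By Cauchy–Schwarz, the last term of (9) is at most
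$$C\rho^{3/2}\big(\sqrt{\operatorname{Err}(\theta_i)}+\rho\big)\le\tfrac12c_3\operatorname{Err}(\theta_i)+C\rho^{5/2}.$$

*Case 2: $\operatorname{Err}(\theta_i)>d_1$, and $i$'s coarse part is within $r_0$ of the net.* The bracket again vanishes. By (10), the opponents are sure of $\Sigma(\alpha)$ whenever $\Sigma$ is constant on a ball of radius $C\sqrt{r_0^2+\mu'}$ around $\alpha$. For small $r_0$ and $\mu'$, all label profiles in this ball have the same coarse part. The oscillation of $T$ on the ball therefore vanishes with $\rho$, and so does $f$, up to $o(1)$. For small $\rho$, the last line of (9) is less than $c_3d_1/2$.

*Case 3: $i$'s coarse part is farther than $r_0$ from the net.* Now $\psi_i^0=1$, and the bracket is at most $C\gamma$. Since $\mu'\le\gamma^2$, (10) shows that the opponents are sure whenever $\Sigma$ is constant on a ball of radius $C\gamma$. These two constants do not depend on $\gamma$. The functions $F$, $H$, and $\Lambda$ are uniformly continuous and were fixed before $\gamma$. Thus $f$ is as small as we wish for small $\gamma$ and $\rho$. The term $-\delta\kappa/4$ outweighs the bracket and the last line.

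In every case, for small $\rho$ and large $M$,
$$\hat J\le u_i(\alpha)-c_3\operatorname{Err}(\theta_i)+n\eta\rho^2 .$$

For the lower bound, let $i$ choose feasible frequencies nearest to $\ell$ and to ideal faint play. Then $\operatorname{Err}(\theta_i)=o(1)$. All players, including $i$, will be sure of $\Sigma(\alpha)$ with probability $1-o(1)$. She can then use her obedient label, so (8) also holds in reverse, with the error terms negated. The same substitution gives $\hat J\ge u_i(\alpha)-n\eta\rho^2$.

Finally, let $\Delta=\sup_h|V(h)-\hat V(h)|$, which is finite. Since $|J-\hat J|\le\delta\Delta$, the two bounds give $\Delta\le n\eta\rho^2+\delta\Delta$. Hence $\Delta\le\eta'\rho^2$, and (6) and (7) follow. ∎

*Proof of Theorem 1.* Fix a profile in $\mathcal S$. We show that any strategy that maximizes $J$ at every history satisfies (S1)–(S4).

By Lemma 7, a maximizer satisfies
$$c_3\operatorname{Err}(\theta_i)+\big[\hat V(h)-\bar u(h,\ell(\theta_i))\big]\le2\eta'\rho^2\le c_3\rho^2/2 .$$
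It is therefore valid, which is (S1), and its label is optimal for $\bar u$ up to $\rho^2$.

The margin in Lemma 5 is $c\rho^{3/2}$. So if a player assigns probability at least $1-\rho^2$ to all opponents being obedient for $s$, every maximizer is obedient for $s$. The same is true for following an order. Lemma 6 now gives (S2) and (S3).

For (S4), let $i$ be sure of $s$ with level $l\ge1$. By Lemma 6, with probability $1-o(1)$ all opponents are sure of $s$ and have level at most $l-1$. This event is invariant under exchanging blocks in all players' data simultaneously, and so is the law of those data.

Average $i$'s posterior over her $2^K$ exchanged histories. The average probability that some opponent is not obedient is at most $(n-1)\pi_{l-1}+o(1)$. By Markov's inequality, that probability exceeds $\rho^2$ at a fraction at most $\pi_l$ of these histories. At all the others, she is obedient. This proves (S4).

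Under opening (i), the calculation of Lemma 7 applies in period 0 with $f=0$ and with a constant in place of $\bar u$. Stage payoffs in the blocks are $o(1)$. Optimal actions in the blocks are therefore valid. Outside the blocks, $\alpha^*$ is optimal, because the opponents ignore those markets.

Under opening (ii), Lemma 7 applies in period 0 with $u^0$ and $F^0$. Let $V_i(\ell)$ be the maximum of $J$ over valid actions with label $\ell$. By Lemma 1(c),
$$V_i(\ell)=v_i+b_i(\ell)+O(\rho). \tag{11}$$
By (6) and (7), an invalid action $\theta_i$ yields less than $V_i(\ell(\theta_i))$.

Now map each profile in $\mathcal S$ to the set of profiles that maximize $J$ at every history where $\mathcal S$ is defined. Under opening (ii), modify this in two ways. In period 0, keep the prescribed distribution of labels and maximize within each label. Also let each new $b_i(\ell)$ minimize $b\,(V_i(\ell)-v_i)$ over $|b|\le\sqrt\rho$.

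Full support and discounting make $J$ continuous in the strategies and in $b$. The definition of $\mathcal S$ does not involve $b$, which affects only the distribution of the public map. The correspondence thus has a closed graph and nonempty convex values in its compact convex domain. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point.

Under opening (ii), $V_i(\ell)>v_i$ would force $b_i(\ell)=-\sqrt\rho$, contradicting (11). The opposite inequality is excluded in the same way. So every label yields exactly $v_i$, and the prescribed mixture is optimal.

At histories that follow a player's own invalid action, let her play optimally. No deviation by others leads her to such a history, so this changes nobody else's problem. By (M1), Bayes' rule determines beliefs about the opponents at every private history, and these beliefs are consistent. The profile is a sequential equilibrium.

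Under opening (ii), its payoff is $v$. Under opening (i), the period-0 payoff is $g(\alpha^*)+o(1)$. The continuation payoff is $v+O(\rho)$, by (8), its reverse, and the bound on $\Delta$. Since Lemma 1 moved $v$ arbitrarily little, the theorem follows. ∎

## 4 Discussions

The audit succeeds because it asks about individual markets. An auditor who expected the observed frequencies has no reason to find them suspicious. His belief about *which* sampled markets received which actions, however, depends only on the monitoring technology. Lemma 3 elicits that belief. Public randomization is essential to our argument here, since it makes the sample unpredictable beforehand and common knowledge afterwards.

Richness has a different role. When a player sees a large departure from what he expected, the equilibrium has a label that explains it at a probability cost of only $e^{-O(\sqrt M)}$. He need not attribute the departure to widespread noise, which under correlation would disturb his beliefs about all his rivals.

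Part (i) spends period 0 on starting this process. If firms may instead receive correlated private recommendations once, when the cartel forms, those recommendations can replace the period-0 histories. Then $v$ is approximated from the start.

For games with dominant actions, self-generation is also necessary.

**Proposition 1.** *Suppose each player has a weakly dominant action, and the profile of these actions gives every player her minmax payoff. Fix $\delta$. All expected continuation payoffs of Nash equilibria, for every period, every $M$, and every monitoring structure, lie in one set that is self-generating at $\delta$.*

*Proof.* Let $W$ be the closed convex hull of these payoffs. Given an equilibrium and a period, let $\alpha$ be the expected distribution of pure profiles across markets, regarded as a plan. The continuation payoff lies in $(1-\delta)g(\alpha)+\delta W$.

Switching permanently to the dominant action in that period is unprofitable. This gives (1), with the minmax payoff in place of $\underline w_i$. The two coincide, because this inequality bounds $W$ below by the minmax payoffs and always playing the dominant actions is an equilibrium. The conditions are preserved under convex combinations and limits. ∎

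In other games, Theorem 1 is only a lower bound on the equilibrium payoff set. We do not show that richness, joint punishment, or the opening period is necessary, and we give no useful bound on $M$.

### 4.1 Related Literature

The closest results are those of Matsushima (2001) and Kobayashi and Ohta (2012) for public monitoring, and Iwasaki et al. (2020) for private monitoring. Our term "totally indifferent" is adapted from the last paper. Our equilibria are not belief-free in the sense of Ely, Hörner, and Olszewski (2005).

For a single market, Sekiguchi (1997) and Bhaskar and Obara (2002) obtain approximate efficiency in the PD under almost perfect monitoring. The latter allow low discount factors when public randomization is available. Matsushima (2004), Hörner and Olszewski (2006), and Sugaya (2022) obtain efficiency results and folk theorems as the discount factor tends to one. Theorem 1 holds both the noise in each market and the discount factor fixed.

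Several ingredients have antecedents.

- Mailath and Morris (2002) show why strict incentives and bounded recall survive almost-public monitoring.
- Barlo, Carmona, and Sabourian (2009) encode the state in rich actions, and encounter a similar difficulty with two players.
- Kandori and Matsushima (1998) and Rahman (2012) give monitors incentives to report.
- Lemma 3 belongs to the literature on peer prediction (Miller, Resnick, and Zeckhauser 2005; Dasgupta and Ghosh 2013).
- The contraction idea in Lemma 2(b) comes from work on common learning (Cripps et al. 2008; Frick, Iijima, and Ishii 2023). We need a version for hidden actions with prescribed frequencies, uniform up to the boundary of the simplex.
- The proof of Corollary 2 uses the local decomposition argument of Fudenberg, Levine, and Maskin (1994).

## 5 Conclusions

With regular private monitoring and public randomization, many markets recover the payoffs of a full-dimensional, rich, perfect-monitoring self-generating set at every higher discount factor. Two players must also be jointly punishable, and one opening period may be needed. Secret actions therefore need not raise the patience that collusion requires, even when signals are weak and correlated.

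Two questions remain. One is whether richness can be removed. The other is how many markets are needed in practice.

## Appendix A: Proof of Lemma 1

**Creating slack.** Take $v^\circ\in\operatorname{int}W$ and $0<\epsilon<(\delta-\delta_0)/(1-\delta_0)$. Let $W'=(1-\epsilon)W+\epsilon v^\circ$, and write $v'$ for the image of $v\in W$.

Suppose $(\alpha,v)$ is admissible at $\delta_0$, with continuation payoff $w$. Then
$$v'-(1-\delta)g(\alpha)=\Big(1-\epsilon-\frac{1-\delta}{1-\delta_0}\Big)v+\frac{(1-\delta)\delta_0}{1-\delta_0}w+\epsilon v^\circ .$$
The coefficients are positive and sum to $\delta$. After division by $\delta$, the weight on $v^\circ$ exceeds $\epsilon$. The new continuation payoff is therefore in $\operatorname{int}W'$.

Inequality (1) at $\delta_0$ reads $g_i(\theta_i,\alpha_{-i})\le\underline w_i+(v_i-\underline w_i)/(1-\delta_0)$. Passing to $(W',v',\delta)$ strictly raises the right side, since $\underline w_i'>\underline w_i$ and $(1-\epsilon)/(1-\delta)\ge1/(1-\delta_0)$. Symmetrically, (2) becomes strict whenever it held. For $n=2$, the lower corner of $W'$ belongs to $W'$. Rename $W'$ as $W$.

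**Finitely many states.** The strict conditions survive small changes in the plan and the payoff. Each point of $W$ thus lies inside a small simplex whose vertices can be generated strictly, with continuation payoffs in $\operatorname{int}W$. Cover $W$ by finitely many such simplices. Perturb their plans, and the totally indifferent plan in case (ii), to have $B_0$ equal blocks.

For $\theta_i\in\Delta(A_i)^{B_0}$, richness supplies a one-block pair for each component. Concatenating the plans and averaging the payoffs gives a pair that strictly compensates $\theta_i$. By compactness, finitely many such pairs suffice for all $i$ and $\theta_i$.

Let $S$ index the simplex vertices and these pairs. Perturb the plans, keeping the payoffs $v^s$ fixed, so that they are interior and the $c_i(s)$ are distinct. Let $w(s)\in\operatorname{int}W$ be the continuation payoffs.

**The map $F$.** Put
$$\hat w_i^s(\theta_i)=\big[v_i^s-(1-\delta)g_i(\theta_i,c_{-i}(s))\big]/\delta>\underline w_i .$$
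Choose $w_i^+<\overline w_i$ above every $w_i(s)$, and so large that each $\theta_i$ has $\hat w_i^s(\theta_i)<w_i^+$ for some $s$.

For each $i$ and $s$, take a continuous path in $\operatorname{int}W$ through $w(s)$, parametrized by its $i$th coordinate over $(\underline w_i,\overline w_i)$. Let $F(\theta_i,c_{-i}(s))$ be its point with coordinate $\min\{\hat w_i^s(\theta_i),w_i^+\}$. Then $U_i(\theta_i,c_{-i}(s))\le v_i^s$, with equality whenever $\hat w_i^s(\theta_i)\le w_i^+$.

For $n\ge3$, the sets on which $F$ has been defined meet only at the points $c(s)$, where the definitions agree.

For $n=2$, they also meet at $(c_1(s'),c_2(s))$ for $s'\ne s$. Choose $w^\circ\in\operatorname{int}W$ so near the lower corner that $w_i^\circ<\hat w_i^s(\theta_i)$ for all $i,s,\theta_i$. Take small disjoint balls around the points $c_i(s')$ on which $\hat w_i^{s'}<w_i^+$. For $s\neq s'$ and $\theta_i$ in the ball around $c_i(s')$, move $F(\theta_i,c_{-i}(s))$ continuously toward $w^\circ$, reaching it at the center. The definitions now agree, and no deviation has become profitable. An action in that ball remains a best reply in state $s'$, so (b) still holds.

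Extend $F$ by Tietze's theorem, and project onto the convex hull of the values already assigned. That hull is a compact subset of $\operatorname{int}W$. For (c), apply the same construction to the single totally indifferent pair, where no truncation is needed. ∎

## Appendix B: Proof of Lemma 2

**(a)** For a law $Q$ with action marginals $\theta$, write
$$\Phi(Q)=\mathrm{KL}(Q\|P_\theta)=\sum_k\mathsf H(Q_{A_k})-\mathsf H(Q)-\sum_{a,\omega} Q(a,\omega)\log p(\omega\mid a),$$
where $\mathsf H$ is entropy. This is continuous in $Q$.

The constraints defining $I_j$ fix marginals of distinct coordinates, so the feasible set varies continuously with them. Hence $I_j$ is continuous on a compact domain. When the marginals are empirical distributions of $L$ points, every feasible $Q$ is within $O(1/L)$ of a feasible empirical distribution.

Uniform placement is independent sampling conditioned on the frequencies, an event of probability at least $L^{-C}$. By the method of types (Cover and Thomas 2006, Chapter 11), a feasible joint empirical distribution $Q$ has probability $\exp(-L\Phi(Q)+O(\log L))$. There are polynomially many such $Q$, which proves (a).

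**(b)** Given $d$, the joint empirical distribution minimizes $\Phi$ up to an arbitrarily small error, with probability $1-o(1)$. By compactness and continuity, it suffices to prove $I_k(Q_{X_k},\theta_{-k})\le\lambda\Phi(Q)$ for an exact minimizer $Q$.

Restrict to the supports of $d$ and $\theta$. There is a feasible law that is positive on this support, so the first-order conditions give
$$Q(a,\omega)=P_\theta(a,\omega)\,h(a_j,\omega_j)\prod_{k\ne j}f_k(a_k),$$
with $h\ge0$ and $f_k>0$. Put $Z(a)=\sum_{\omega_j}p_j(\omega_j\mid a)h(a_j,\omega_j)$, and write $\theta$ also for the product distribution. Define
$$E_0=\mathrm{KL}(Q_A\|\theta),\qquad E_i=\sum_aQ(a)\,\mathrm{KL}\big(Q_{\Omega_i}(\cdot\mid a)\,\|\,p_i(\cdot\mid a)\big).$$
Then $\Phi(Q)=E_0+E_j$.

The law $Q(a,\omega_k)\,p(\omega_{-k}\mid a,\omega_k)$ is feasible for player $k$, so $I_k\le E_0+E_k$. Given $a$, the transition kernel from $\omega_j$ to $\omega_k$ is the same under $Q$ and $p$, and its entries are at least $q$. It is therefore a mixture that puts weight $q$ on a constant kernel. Convexity of KL and data processing give $E_k\le(1-q)E_j$. It remains to bound $E_0$ by a multiple of $E_j$.

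Let $\bar h(a_j)=\max_{\omega_j}h(a_j,\omega_j)$ and $\sigma(a_j)=1-\min_{\omega_j}h(a_j,\omega_j)/\bar h(a_j)$. Put $\bar\sigma^2=\sum_{a_j}\theta_j(a_j)\sigma(a_j)^2$. Since $\max\{q,1-\sigma\}\le Z/\bar h\le1$, we have $|\log(Z/\bar h)|\le\sigma/q$.

The laws $Q_A$ and $\theta$ have the same marginals, so functions of a single action cancel in the symmetrized divergence. Thus
$$E_0\le\sum_a\big(Q(a)-\theta(a)\big)\log\frac{Z(a)}{\bar h(a_j)}\le\frac1q\sum_{a_j}\theta_j(a_j)\sigma(a_j)\,\|Q_{A_{-j}}(\cdot\mid a_j)-\theta_{-j}\|_1\le\frac{\bar\sigma}q\sqrt{2E_0},$$
by Cauchy–Schwarz and Pinsker's inequality.

Also $\|Q_{\Omega_j}(\cdot\mid a)-p_j(\cdot\mid a)\|_1\ge q\,\sigma(a_j)$, so $E_j\ge q^2\bar\sigma^2/2$. Therefore $E_0\le4E_j/q^4$, and we may take $\lambda=1-q/(1+4q^{-4})$.

**(c)** By Pinsker's inequality, $d$ is within $\sqrt{2I_j(d,\theta_{-j})}$ in $\ell^1$ of the $X_j$-marginal of $P_\theta$. Applying the estimators in (M2) gives the first claim.

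For the second, put $\theta'_j=\theta_j$ and $\Delta(x_j)=p_j(\omega_j\mid a_j,\theta_{-j})-p_j(\omega_j\mid a_j,\theta'_{-j})$. When $|\theta-\theta'|$ is small,
$$Q(a,\omega)=\theta'(a)\big[p_j(\omega_j\mid a)+\Delta(x_j)\big]p(\omega_{-j}\mid a,\omega_j)$$
is a feasible law. Its divergence from $P_{\theta'}$ is at most $\max_{a_j}\sum_{\omega_j}\Delta^2/q\le C|\theta-\theta'|^2$. At larger distances, use the boundedness of $I_j$. ∎

## Appendix C: Proof of Lemma 3

Index the sampled markets by $m$. Call two samples $x_j$ and $x_j'$ equivalent if there are constants $c_m>0$ and a positive function $f$ such that
$$p(\omega_j'^m,\omega_{-j}\mid a_j'^m,a_{-j})=c_mf(a_{-j})\,p(\omega_j^m,\omega_{-j}\mid a_j^m,a_{-j})$$
for all $m$, $a_{-j}$, and $\omega_{-j}$. By (M3), a class determines the player's own sampled actions.

Suppose $x_j$ is complete for action $a_j$ and $f(a_{-j})>f(a'_{-j})$. Choose a sampled market with action $a_j$ whose signal maximizes $p_j(\omega_j\mid a_j,a_{-j})/p_j(\omega_j\mid a_j,a'_{-j})$. The corresponding signal in $x_j'$ would have a strictly larger ratio, which is impossible. So $f$ is constant, and (M3) gives $x_j'=x_j$. Complete samples are thus singleton classes.

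Let $\mathfrak m$ be the multiset of the opponents' action profiles in the sample. All assignments of $\mathfrak m$ to the sampled markets have the same prior probability, and leave the same frequencies elsewhere. Given $\mathfrak m$, the block's frequencies, and $j$'s table and sample, the law of the opponents' samples is therefore proportional to
$$\prod_mp(\omega^m\mid a^m).$$
It depends only on $\mathfrak m$ and on $j$'s class $r_j$. Let $\nu(\cdot\mid r_j,\mathfrak m)$ be the induced law of the opponents' classes $r_{-j}$.

The multiset $\mathfrak m$ can be read from $r_{-j}$. Give $j$ the score
$$2\nu(r_{-j}\mid r_j,\mathfrak m)-|\nu(\cdot\mid r_j,\mathfrak m)|^2 .$$
Submitting $r_j'$ instead of the true $r_j$ loses $\mathbb E|\nu(\cdot\mid r_j,\mathfrak m)-\nu(\cdot\mid r_j',\mathfrak m)|^2$.

Distinct classes give different laws for some $\mathfrak m$. Suppose otherwise, and take a sample from each class. Let $L_m$ be the ratio of their likelihoods in market $m$. Whenever all opponents' samples are complete, $\prod_mL_m$ depends only on $\mathfrak m$.

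If $N\ge\max_k|\Omega_k|+2$, we can vary any two markets freely while the rest keep all these samples complete. Varying signals shows that $L_m$ does not depend on $\omega_{-j}$. Exchanging two action profiles shows that $L_m(a_{-j})/L_m(a'_{-j})$ does not depend on $m$. So $L_m=c_mf$, and the classes coincide.

Finally, suppose the opponents' frequencies are bounded below. For large $L$, every configuration of their sampled actions then has prior probability bounded below. Their placements conditional on any two configurations can be coupled to differ in at most $2nN$ markets. The likelihoods of $j$'s signals under the two configurations thus differ by a factor of at most $q^{-2nN}$. Every configuration, and hence every $\mathfrak m$, has posterior probability bounded below. This gives the uniform margin. ∎

## Appendix D: Proof of Lemma 4

Let $e_{jj}$ be the unit vector of $j$'s own action, and put $e=(e_{jk})_k$. In each block, let $\hat\theta^b$ be the sample mean of $e(x_j)$. It is unbiased for $\theta^b$. Extend $\varphi$ to a smooth compactly supported function on the ambient space, keeping $|\varphi|<\kappa$.

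We claim that $\theta\mapsto\mathbb E_\theta\varphi(\hat\theta)$ converges to $\varphi$ in $C^2$. Let $P(x)$ be the law of one observation in a block, and differentiate the product measure along the simplices. A first derivative equals
$$N\sum_x\partial P(x)\,\mathbb E\varphi\big(Z+e(x)/N\big),$$
where $Z$ is $\hat\theta$ with one summand deleted. We have $\sum_x\partial P(x)=0$ and $\sum_x\partial P(x)e(x)=\partial\theta$. Taylor's formula and the law of large numbers give the uniform limit $\partial\varphi$.

A second derivative has two kinds of terms. Those that differentiate two different observations converge in the same way to $\partial^2\varphi$. Those that differentiate one observation twice tend to zero, since $\sum_x\partial^2P(x)=0$ and $\sum_x\partial^2P(x)e(x)=\partial^2\theta=0$. This proves the claim.

Define $\tau_\varphi=\varphi(\hat\theta)$ if all samples are complete, and $\tau_\varphi=0$ otherwise. This is a function of the report. Given any actions, a sample is incomplete with probability at most $|\Omega_j|(1-q)^{N/|A_j|}$. The modification therefore changes the mean by $O(N^2e^{-cN})$ in $C^2$.

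Choose finitely many smooth functions whose values and gradients on $Y$ form a basis for all such data. The corresponding data of their mean payments converge to this basis. For large $N$ we can thus add to $\tau_\varphi$ a linear combination of their payments, with coefficients tending to zero, so that $\mathbb E_\theta\tau$ and $\varphi$ agree to first order on $Y$.

The difference still tends to zero in $C^2$, and $|\tau|\le\kappa$ for large $N$. Taylor's formula at the nearest point of $Y$ gives the required bound. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Let $\delta_0=x/(1+x)$. For small $\epsilon>0$, let $W$ be the triangle with vertices $(0,0)$, $(1,1)$, and
$$(1-\delta_0)\epsilon(1+x,-y)+\delta_0(1,1).$$
The first two vertices are generated by $(D,D)$ and $(C,C)$. The third is generated by $(D,C)$ in a share $\epsilon$ of the markets and $(D,D)$ in the rest, followed by $(1,1)$. Inequality (1) holds for it when $(1-\delta_0)\epsilon y\le\delta_0$.

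By convexity, $W$ is self-generating. It has nonempty interior and contains its lower corner. Every deviation from $(C,C)$ is weakly profitable, so that pair is totally indifferent and $W$ is rich. Theorem 1(ii) applies.

Conversely, $(C,C)$ is the unique maximizer of total payoff. If equilibrium payoffs tend to $(1,1)$, the expected share of markets in which each player cooperates in period 0 tends to one. Permanent defection then yields at least $(1-\delta)(1+x)$ in the limit. This exceeds 1 when $\delta<x/(1+x)$. ∎

**Corollary 2.** For $n\ge3$, let $W$ be a small closed ball centered at $v$. For $n=2$, take the convex hull of such a disc and the lower-left corner of its circumscribed square. In either case, make $W$ small enough to lie in the interior of the feasible and strictly individually rational set.

For each $w\in W$, choose a profile $\alpha$ as follows.

- At an interior point, choose any profile.
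- At the corner, let each player minmax the other.
- At a smooth boundary point with $w_i=\underline w_i$, let the others minmax $i$, and let $i$ best respond.
- At any other boundary point, choose a profile whose payoff lies strictly beyond the tangent hyperplane.

In each case, for $\delta$ near one, $w+\frac{1-\delta}\delta(w-g(\alpha))$ lies in $\operatorname{int}W$. Inequality (1) is also strict. For a player with $w_i>\underline w_i$, this follows from patience. For a player with $w_i=\underline w_i$, it follows because her best stage payoff is her minmax payoff, which is below $\underline w_i$.

The same profile works in a relative neighborhood of $w$, and for all larger discount factors. By compactness, $W$ is self-generating for all sufficiently high discount factors.

Since $v$ is interior, for a sufficiently high discount factor any one-block plan forms a totally indifferent pair with $v$. In particular, $W$ is rich. None of these choices involves the monitoring structure, and Theorem 1(ii) completes the proof. ∎
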